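# A Short Proof of the Quasi-Convexity Bounds for $\alpha$-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The main landscape theorem of Sypherd et al. [1, Theorem 2] bounds the change in the strict local quasi-convexity of the $\alpha$-risk of logistic regression as $\alpha$ varies. That theorem is false as printed, and we give a counterexample with two data points. We then give a short, self-contained proof of the repaired theorem that appeared in [2], with a wider range of $\alpha$ and better constants. When the starting point is log-loss, the case that motivates [1], we prove the printed conclusion itself, with no restriction on the increase in $\alpha$ and no loss of radius. Both proofs come from writing $\alpha$-loss as an integral whose upper limit is log-loss.

## 1 Introduction

The $\alpha$-loss family connects log-loss ($\alpha=1$) to the error probability of a randomized classifier ($\alpha=\infty$). In the logistic model, its risk is convex for $\alpha\le 1$ but need not be convex for larger $\alpha$. Sypherd et al. [1] measure the loss of convexity through Strict-Local-Quasi-Convexity (SLQC), a notion due to Hazan et al. [4]. Their central result, Theorem 2 of [1], transfers SLQC parameters from one value of $\alpha$ to a nearby one. This note concerns that theorem. We do not revisit their generalization bound, which is an independent application of standard Rademacher estimates.

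**Our Contributions:**

1. We show that the printed theorem cannot be proved, because it fails even if its two constants are replaced by arbitrary functions of the parameter radius (Proposition 1).

2. We prove its conclusion, in a stronger form, when the transfer starts from the SLQC parameters of log-loss (Theorem 1 and Corollary 1). The proof is one application of Taylor's inequality. It also gives Theorem 1 of [1] without the unimodality assumption.

3. We prove a transfer theorem from an arbitrary $\alpha\ge1$ (Theorem 2). It contains the repaired theorem of [2] at full strength (Corollary 2), and its proof needs no auxiliary lemma.

### 1.1 Related Work

The closest work is by Sypherd, Diaz, Sankar and Dasarathy [2], who restate the transfer theorem with constants that depend on a lower bound for the gradient. Theirs is the simplest proof of a valid version that we know. The journal paper [3] gives a pointwise formulation and improves the bounds by bootstrapping. We have not seen a counterexample to the original statement elsewhere.

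Several of our ingredients are borrowed. The division into two cases in Theorem 2, and the idea of bounding the change in the gradient, come from [1, 2]. Testing SLQC at a point displaced along the normalized gradient comes from the proof of [4, Theorem 4.1]. The last step in our proof of Theorem 1 follows the treatment of generalized linear models in [4]. Zhang and Sabuncu [5] study the same loss under the name generalized cross entropy, and observe that its gradient is a reweighted log-loss gradient.

## 2 $\alpha$-loss and the Logistic Model

Let $\mathbb B(\theta_0,\rho)$ be the closed Euclidean ball in $\mathbb R^d$ with center $\theta_0$ and radius $\rho$, and let $\mathbb B_d(r)=\mathbb B(0,r)$. The pair $(X,Y)$ has an arbitrary distribution with $\|X\|\le1$ and $Y\in\{-1,+1\}$. (Section 3 of [1] prints $\|x\|=1$, but its Appendix E and [2] use the unit ball.) With $\sigma(z)=1/(1+e^{-z})$, the parameter $\theta$ assigns probability $p=\sigma(Y\langle\theta,X\rangle)$ to the true label.

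**Definition 1.** For $\alpha\in(0,\infty]$, put $\beta=1-1/\alpha$. The $\alpha$-loss is $(1-p^\beta)/\beta$, read as $-\log p$ when $\beta=0$. Its expectation is the $\alpha$-risk $R_\alpha(\theta)$.

Write $u_\theta=-\log p=\log(1+e^{-Y\langle\theta,X\rangle})$ for the log-loss, which is convex in $\theta$. Since $p^\beta=e^{-\beta u_\theta}$,

$$
R_\alpha(\theta)=\mathbb E\int_0^{u_\theta}e^{-\beta s}\,ds,
\qquad
\nabla R_\alpha(\theta)=\mathbb E\big[e^{-\beta u_\theta}\nabla u_\theta\big].
\tag{1}
$$

Differentiation under the expectation is valid because the gradient of the loss is uniformly bounded on bounded sets of parameters.

Fix $r>0$ and let $m=\log(1+e^r)$. For $\theta\in\mathbb B_d(r)$ the margin $Y\langle\theta,X\rangle$ lies in $[-r,r]$, so

$$
0<m-r\le u_\theta\le m\le r+\log2,
\qquad
\|\nabla u_\theta\|=\sigma(-Y\langle\theta,X\rangle)\|X\|\le\sigma(r).
\tag{2}
$$

**Definition 2** ([4]). Given $\epsilon,\kappa>0$, a differentiable function $f$ is $(\epsilon,\kappa,\theta_0)$-SLQC in $\theta$ if it satisfies either of the following conditions.

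- (S1) $f(\theta)-f(\theta_0)\le\epsilon$.
- (S2) $\nabla f(\theta)\ne0$, and $\langle\nabla f(\theta),\theta-\theta'\rangle\ge0$ for all $\theta'\in\mathbb B(\theta_0,\epsilon/\kappa)$.

We call $\epsilon$ the *tolerance* and $\epsilon/\kappa$ the *radius*. Increasing the tolerance or decreasing the radius preserves the property.

## 3 Main Results

We use the following constants from [1, 2]:

$$
L_r=\tfrac12(r+\log2)^2,\qquad J_r=(r+\log2)\,\sigma(r),\qquad C_{r,\alpha}=\sigma(r)(1-\sigma(r))^{1-1/\alpha}.
$$

The printed theorem also involves an explicit constant $K_r>0$ that depends only on $r$. Its setting is $\alpha,\alpha'\ge1$ and $\theta_0\in\mathbb B_d(r)$.

**Claim** ([1, Theorem 2]). For $|\alpha-\alpha'|\le1/(2K_r)$, the $(\epsilon,\kappa,\theta_0)$-SLQC property of $R_\alpha$ in $\theta$ implies the $(\epsilon',\kappa',\theta_0)$-SLQC property of $R_{\alpha'}$ in $\theta$, where

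$$
\epsilon'=\epsilon+2L_r|\alpha-\alpha'|,\qquad
\frac{\epsilon'}{\kappa'}=\big(1-2K_r|\alpha-\alpha'|\big)\frac\epsilon\kappa .
\tag{3}
$$

The Claim fails whether its hypothesis is imposed at one point or throughout $\mathbb B_d(r)$.

**Proposition 1.** *Let $d=1$, and let $(X,Y)$ equal $(1,+1)$ or $(1/4,-1)$, each with probability $1/2$. There exist $r,\kappa>0$, numbers $0<\epsilon<\Delta$, and a minimizer $\theta_0$ of $R_2$ on $[-r,r]$ such that:*

1. *for all $\alpha<2$ sufficiently close to $2$, $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC in every $\theta\in[-r,r]$;*
2. *$R_2$ is not $(\epsilon',\kappa',\theta_0)$-SLQC in $\theta=-r$ for any $\epsilon'\in(0,\Delta)$ and $\kappa'>0$.*

The proof is in Appendix C. With $\alpha'=2$ and $\alpha\uparrow2$, the tolerance in (3) tends to $\epsilon<\Delta$. The Claim is therefore false, whatever the values of $K_r$ and $L_r$.

The argument in [1, Appendix D.1] breaks at two places. It replaces $\|\theta-\theta_0\|$ by the smaller number $\epsilon/\kappa$, and it uses an upper bound on $\|\nabla R_{\alpha'}(\theta)\|$ where a lower bound is needed.

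### 3.1 Starting from Log-loss

The purpose of the Claim in [1] is to follow the SLQC parameters as $\alpha$ increases from $1$. This can be done without comparing two risks.

**Theorem 1.** *Let $\epsilon>0$ and $\theta,\theta_0\in\mathbb B_d(r)$. If $0<\alpha\le1$, then $R_\alpha$ is $(\epsilon,C_{r,\alpha},\theta_0)$-SLQC in $\theta$. If $1\le\alpha\le\infty$, then $R_\alpha$ is $(\epsilon',\kappa',\theta_0)$-SLQC in $\theta$ with*

$$
\epsilon'=\epsilon+\Big(1-\frac1\alpha\Big)\frac{r^2}{2},
\qquad
\frac{\epsilon'}{\kappa'}=\frac{\epsilon}{\sigma(r)}.
$$

The proof, in Appendix A, shows that for $\alpha\geq 1$ the risk satisfies the tangent inequality of a convex function up to an error of $\beta r^2/2$.

**Corollary 1.** *Start from $\alpha=1$ and $\kappa=C_{r,1}=\sigma(r)$. Every SLQC assertion obtained by applying (3) finitely many times, keeping the radius positive, is true throughout $\mathbb B_d(r)$.*

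Indeed, a sequence of steps ending at $\alpha'$ produces a radius of at most $\epsilon/\sigma(r)$. It produces a tolerance of at least $\epsilon+2L_r(\alpha'-1)\ge\epsilon+(1-1/\alpha')r^2/2$. Theorem 1 is at least as strong in both parameters. The same comparison gives [2, Corollary 2], without its assumption that $\mathbb E[XX^T]$ is positive definite.

### 3.2 Starting from an Arbitrary $\alpha$

For a general starting point, a bound of the form (3) holds once $K_r$ is replaced by a constant that accounts for the gradient and the radius.

**Theorem 2.** *Let $\alpha,\alpha'\in[1,\infty]$ and $\theta,\theta_0\in\mathbb B_d(r)$, and suppose that $R_\alpha$ is $(\epsilon,\kappa,\theta_0)$-SLQC in $\theta$. Choose $G>0$, subject to $G\le\|\nabla R_\alpha(\theta)\|$ if $R_\alpha(\theta)-R_\alpha(\theta_0)>\epsilon$. Put*

$$
\tau=\Big|\frac1\alpha-\frac1{\alpha'}\Big|,
\qquad
K=\frac{J_r\,(1+2r\kappa/\epsilon)}{2G}.
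$$

*If $\tau<1/(2K)$, then $R_{\alpha'}$ is $(\epsilon',\kappa',\theta_0)$-SLQC in $\theta$ with*

$$
\epsilon'=\epsilon+L_r\tau,
\qquad
\frac{\epsilon'}{\kappa'}=(1-2K\tau)\frac\epsilon\kappa .
$$

The proof is in Appendix B. An admissible $G$ always exists by (S2). The permitted step $1/(2K)$ is proportional to $G$, and the remark in Appendix C shows that this order cannot be improved as $G\to0$.

The repaired theorem of [2] follows by substitution.

**Corollary 2** ([2, Theorem 2]). *Let $\alpha\ge1$ and $\theta_0\in\mathbb B_d(r)$, and let $R_\alpha$ be $(\epsilon,\kappa,\theta_0)$-SLQC throughout $\mathbb B_d(r)$. Let $I$ be the infimum of $\|\nabla R_\alpha(\theta)\|$ over the points $\theta\in\mathbb B_d(r)$ with $R_\alpha(\theta)-R_\alpha(\theta_0)>\epsilon$. If*

$$
0\le\alpha'-\alpha<\frac{\alpha^2I}{2J_r(1+r\kappa/\epsilon)},
\tag{4}
$$

*then $R_{\alpha'}$ is $(\epsilon',\kappa',\theta_0)$-SLQC throughout $\mathbb B_d(r)$, with $\epsilon'=\epsilon+2L_r(\alpha'-\alpha)$ and*

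$$
\frac{\epsilon'}{\kappa'}=\frac\epsilon\kappa\left(1-\frac{(1+2r\kappa/\epsilon)J_r(\alpha'-\alpha)}{\alpha\alpha'I-J_r(\alpha'-\alpha)}\right).
\tag{5}
$$

## 4 Comparison with Earlier Proofs

The proof in [2] rests on three preliminary results and a chain of norm estimates. The table shows what replaces each of them in Appendix B.

| Ingredient in [1, 2] | Replacement |
|---|---|
| Reformulation of (S2), proved with tangent hyperplanes and angles | One test point |
| Lipschitz bound for the risk, proved by differentiation in $\alpha$, L'Hôpital's rule and a monotonicity assertion | The scalar inequality (7), integrated |
| A separate Lipschitz bound for the gradient | The same inequality at $s=u_\theta$ |
| Cauchy–Schwarz, two reverse triangle inequalities, and division by the new gradient norm | The single line (8) |

We never estimate the norm of the new gradient, which accounts for the better radius and range. For finite $\alpha$ and $0<\lambda<1$, one application of Theorem 2 reaches $\alpha'=\alpha+\lambda\alpha^2/(2K)$ with radius greater than $(1-\lambda)\epsilon/\kappa$. As we recall it, this is the form of the range and radius obtained by bootstrapping in [3]. We have not checked the constants there, so our formal comparison is with [2] only.

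## 5 Concluding Remarks

Once log-loss is taken as the variable, $\alpha$ enters the risk only through the weight $e^{-\beta s}$. Bounding the derivative of this weight in $s$ gives Theorem 1, and bounding its derivative in $\beta$ gives Theorem 2. The dependence on the gradient introduced in [2] cannot be dropped for an arbitrary starting point, but it is unnecessary when one starts from the parameters of log-loss.

# Appendices

## A Proof of Theorem 1

*Proof.* Let $\varphi(u)=\int_0^ue^{-\beta s}ds$ and $b=\max\{\beta,0\}$. On $[0,\infty)$ we have $\varphi'>0$ and $\varphi''\ge-b$, and (2) gives $|u_\theta-u_{\theta_0}|\le r$. Taylor's inequality at $u_\theta$, followed by convexity of log-loss, yields

$$
\varphi(u_\theta)-\varphi(u_{\theta_0})
\le\varphi'(u_\theta)(u_\theta-u_{\theta_0})+\frac{br^2}2
\le\varphi'(u_\theta)\langle\nabla u_\theta,\theta-\theta_0\rangle+\frac{br^2}2 .
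$$

Put $g=\nabla R_\alpha(\theta)$. Taking expectations and using (1),

$$
R_\alpha(\theta)-R_\alpha(\theta_0)\le\langle g,\theta-\theta_0\rangle+\frac{br^2}2 .
\tag{6}
$$

By (1) and (2), $\|g\|\le C$, where $C=\sigma(r)$ if $\beta\ge0$ and $C=\sigma(r)e^{-\beta m}=C_{r,\alpha}$ if $\beta\le0$.

Suppose that (S1) fails with tolerance $\epsilon+br^2/2$. Then (6) gives $\langle g,\theta-\theta_0\rangle>\epsilon$. Hence $g\ne0$, and every $\theta'\in\mathbb B(\theta_0,\epsilon/C)$ satisfies

$$
\langle g,\theta-\theta'\rangle>\epsilon-C\|\theta'-\theta_0\|\ge0 .
$$

This is (S2) with radius $\epsilon/C$. $\square$

## B Proof of Theorem 2

*Proof.* Let $\beta'=1-1/\alpha'$. Since $\beta,\beta'\ge0$ and $x\mapsto e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,

$$
|e^{-\beta s}-e^{-\beta's}|\le\tau s\qquad(s\ge0).
\tag{7}
$$

**Case 1:** $R_\alpha(\theta)-R_\alpha(\theta_0)\le\epsilon$. By (1), this difference equals $\mathbb E\int_{u_{\theta_0}}^{u_\theta}e^{-\beta s}ds$, and both limits lie in $[0,m]$. Replacing $\beta$ by $\beta'$ changes it by at most $\int_0^m\tau s\,ds\le\tau L_r$. Thus $R_{\alpha'}$ satisfies (S1) with tolerance $\epsilon'$.

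**Case 2:** $R_\alpha(\theta)-R_\alpha(\theta_0)>\epsilon$. Write $g=\nabla R_\alpha(\theta)$, $g'=\nabla R_{\alpha'}(\theta)$, $\rho=\epsilon/\kappa$ and

$$
\rho'=(1-2K\tau)\rho=\rho-\tau J_r(2r+\rho)/G>0 .
$$

By (1), (2) and (7), $\|g'-g\|\le\tau\,\mathbb E[u_\theta\|\nabla u_\theta\|]\le\tau J_r$.

Take any $\theta'$ with $t:=\|\theta'-\theta_0\|\le\rho'$. The point $\theta'+(\rho-t)g/\|g\|$ lies in $\mathbb B(\theta_0,\rho)$, so (S2) for $R_\alpha$ gives $\langle g,\theta-\theta'\rangle\ge(\rho-t)\|g\|$. Since $\|g\|\ge G$ and $\|\theta-\theta'\|\le2r+\rho$,

$$
\langle g',\theta-\theta'\rangle\ge(\rho-t)G-\tau J_r(2r+\rho)=(\rho'-t)G\ge0 .
\tag{8}
$$

For $\theta'=\theta_0$ the lower bound is positive, so $g'\ne0$. Thus $R_{\alpha'}$ satisfies (S2) with radius $\rho'$. $\square$

### B.1 Proof of Corollary 2

*Proof.* Here $\tau=(\alpha'-\alpha)/(\alpha\alpha')\le(\alpha'-\alpha)/\alpha^2$, so the stated tolerance is at least $\epsilon+L_r\tau$. If the set defining $I$ is empty, Case 1 above applies at every point.

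Otherwise, (4) gives $I>0$ and $(2+2r\kappa/\epsilon)J_r\tau<I$. With $G=I$, it follows that

$$
2K\tau=\frac{(1+2r\kappa/\epsilon)J_r\tau}{I}\le\frac{(1+2r\kappa/\epsilon)J_r\tau}{I-J_r\tau}<1 .
$$

The second fraction is the one subtracted in (5). Hence Theorem 2 applies at every point, and the radius in (5) is positive and no larger than the radius that theorem provides. $\square$

## C Proof of Proposition 1

*Proof.* For $1<\alpha\le2$, let $\ell_\alpha(z)=(1-\sigma(z)^\beta)/\beta$ and $w_\alpha(z)=-\ell_\alpha'(z)=\sigma(z)^\beta\sigma(-z)>0$. Then $R_\alpha(\theta)=\frac12\ell_\alpha(\theta)+\frac12\ell_\alpha(-\theta/4)$, and

$$
R_\alpha'(\theta)=\tfrac18w_\alpha(-\theta/4)\big(1-h_\alpha(\theta)\big),
\qquad
h_\alpha(\theta)=4\left(\frac{\sigma(\theta)}{\sigma(-\theta/4)}\right)^{\beta}\frac{\sigma(-\theta)}{\sigma(\theta/4)} .
\tag{9}
$$

We have $h_2(0)=4$, and $h_2(\theta)\sim4e^{\theta/4}\to0$ as $\theta\to-\infty$. Let $-r$ be the largest negative solution of $h_2(\theta)=1$. Then $R_2'(-r)=0$, and $R_2$ is strictly decreasing on $[-r,0]$. For $\theta>0$,

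$$
R_2(-\theta)-R_2(\theta)=\frac12\int_{-\theta}^{\theta}w_2(z)\,dz-\frac12\int_{-\theta/4}^{\theta/4}w_2(z)\,dz>0 .
$$

Consequently $-r$ is the unique maximizer of $R_2$ on $[-r,r]$, and there is a minimizer $\theta_0\in[0,r]$. Put $\Delta=R_2(-r)-R_2(\theta_0)$ and choose $\epsilon$ with

$$
0\le\max_{\theta\in[-r/2,\,r]}R_2(\theta)-R_2(\theta_0)<\epsilon<\Delta .
$$

Set $\kappa=2\epsilon/r$, so that the radius is $r/2$.

For the first assertion, joint continuity of $R_\alpha(\theta)$ in $(\alpha,\theta)$ shows that (S1) holds throughout $[-r/2,r]$ when $\alpha$ is close to $2$. Now let $\theta\in[-r,-r/2]$ and $1<\alpha<2$. The base of the power in (9) is less than $1$ and $\beta<1/2$, so $h_\alpha(\theta)>h_2(\theta)\ge1$. Hence $R_\alpha'(\theta)<0$. Every $\theta'\in\mathbb B(\theta_0,r/2)$ satisfies $\theta'\ge-r/2\ge\theta$, so (S2) holds.

For the second assertion, (S1) fails at $-r$ because $\epsilon'<\Delta$, and (S2) fails because $R_2'(-r)=0$. $\square$

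**Remark.** In this example, put $\tau=1/\alpha-1/2$ and $q=\sigma(r/4)/\sigma(-r)>1$. Then $h_\alpha(-r)=q^\tau\ge1+\tau\log q$. Since $w_\alpha\ge w_2$, (9) gives

$$
G:=|R_\alpha'(-r)|\ge c\,\tau,\qquad c=\tfrac18w_2(r/4)\log q>0 .
$$

As $\alpha\uparrow2$, we have $G\to0$ while $r,\epsilon,\kappa$ stay fixed, and the SLQC property at $-r$ is lost after a step $\tau\le G/c$. The linear dependence on $G$ of the step permitted by Theorem 2 is therefore optimal up to a constant factor.
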